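# Rates of convergence for empirical processes of β-mixing sequences: a proof by random halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the rate theorem of Yu (1994) for empirical processes of stationary β-mixing sequences. Let the mixing coefficients be $O(k^{-s})$ with $0<s<1$, let $h_n\to\infty$, and put $b_n=n^{-s/(1+s)}h_n$. If a uniformly bounded permissible class has empirical $L^1$ entropy $o_{\mathbf P}(h_n)$ at every fixed multiple of $b_n$, then empirical means converge uniformly over the class at the rate $o_{\mathbf P}(b_n)$. The proof divides the observed blocks at random, so that one part selects a function and the other tests it. It uses no second sample, and its exponential bounds all come from $e^v\le 1+v+v^2$ for $|v|\le1$.

*Key words and phrases.* Empirical process, β-mixing, random entropy, sample splitting, offset process.

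## 1. Introduction

Vapnik and Červonenkis (1971) showed that, for independent observations, uniform convergence of empirical means is governed by the size of the index class on the sample. Yu (1994) obtained rates of this kind for stationary β-mixing sequences whose mixing coefficients need not be summable. Her main result, Theorem 3.1 of that paper, assumes only a bound in probability on the empirical $L^1$ entropy. Its proof constructs a sequence of independent blocks and transfers the entropy condition to it. It then symmetrizes and applies Hoeffding's inequality. The random variance in that inequality requires a second uniform estimate, for squared block sums, which is modelled on Lemma II.33 of Pollard (1984).

We prove the theorem by a shorter route. Blocks of the same parity are divided at random into two parts. With the sample fixed, a union bound shows that a function cannot have a large sum on the first part unless a quadratically corrected sum is large on the second. With the division fixed, the two parts are almost independent, so a function chosen from the first has a small corrected sum on the second. The first step uses only entropy and the second only mixing. Consequently there is no transfer of entropy, no symmetrization lemma, no uniform estimate for squares and no measurable selection. The argument also allows $s$ to equal the mixing exponent when that exponent is less than 1.

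Several ingredients are borrowed. Blocking goes back to Bernstein (1927), and the comparison with independent blocks to Volkonskii and Rozanov (1959), Eberlein (1984) and Yu (1994). Choosing a function on one sample and testing it on another is the idea of Vapnik and Červonenkis. Conditioning on a random subset of indices is a familiar device in symmetrization and decoupling [see de la Peña and Giné (1999)]. The quadratic correction is an *offset* in the sense of Liang, Rakhlin and Sridharan (2015), and Lemma 4.2 below is a one-sided variant of their bound for finite classes. The closest argument we know is that of Zhivotovskiy and Hanneke (2018, Lemmas 6 and 10), who combine offsets with empirical covers for independent data; they credit related ideas to Wegkamp (2003). That argument passes through a ghost sample and a symmetrization lemma. Our contribution is to bypass both by placing the offset on the unused half of the observed blocks, and to center the class at a constant cost in entropy.

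Later results for β-mixing sequences mostly use other measures of complexity. Mohri and Rostamizadeh (2009) use Rademacher averages, with an error term of the order of the inverse square root of the number of blocks, whereas the first power is needed here. Barrera and Gobet (2021) use uniform entropy bounds, and Deb and Mukherjee (2024) use bracketing and chaining. For independent data, Portier (2026) gives an elementary proof of relative deviation bounds based on a ghost sample and shatter coefficients.

Section 2 fixes notation and proves the two facts about mixing that we need. The results are stated in Section 3 and proved in Section 4. Measurability is discussed in the Appendix.

## 2. Preliminaries

Throughout, $(X_i)_{i\ge1}$ is a strictly stationary real sequence with marginal law $P$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation, $\mathcal L$ for the law of a random element, and $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$.

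**2.1 Definition.** For $k\ge1$, the β-mixing coefficient is
$$\beta_k=\sup_{l\ge1}\big\|\mathcal L\big((X_i)_{i\le l},(X_i)_{i\ge l+k}\big)-\mathcal L\big((X_i)_{i\le l}\big)\otimes\mathcal L\big((X_i)_{i\ge l+k}\big)\big\|.$$
We put $\beta_0=1$ and $\bar\beta_a=a^{-1}\sum_{k=0}^{a-1}\beta_k$.

This agrees with the definition by finite partitions, because finite unions of rectangles form an algebra generating the product σ-field.

**2.2 Lemma.** *Let $a\ge1$ be an integer.*

(i) *Let $B_1,\dots,B_p$ be vectors of observations such that each index in $B_{j+1}$ exceeds each index in $B_j$ by at least $a$. Then*
$$\|\mathcal L(B_1,\dots,B_p)-\mathcal L(B_1)\otimes\cdots\otimes\mathcal L(B_p)\|\le(p-1)\beta_a.$$

(ii) *If $|g|\le\kappa$, $Pg=0$ and $I$ is an interval of at most $a$ positive integers, then*
$$\mathbf E\Big(\sum_{i\in I}g(X_i)\Big)^2\le4\kappa^2|I|\,a\bar\beta_a.$$

*Proof.* (i) By definition, $\mathcal L(B_1,\dots,B_j)$ is within $\beta_a$ of $\mathcal L(B_1,\dots,B_{j-1})\otimes\mathcal L(B_j)$. Taking the product with a fixed probability measure preserves the distance, so the claim follows by induction.

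(ii) The function $g(x)g(x')$ has oscillation at most $2\kappa^2$ and mean zero under $P\otimes P$. Hence $|\mathbf E g(X_i)g(X_{i+k})|\le2\kappa^2\beta_k$, and this also holds for $k=0$. Now expand the square. □

Write $P_nf=n^{-1}\sum_{i\le n}f(X_i)$. For a class $\mathcal F$ of integrable functions, put
$$\Delta_n=\sup_{f\in\mathcal F}|P_nf-Pf|.$$

**2.3 Definition.** The random covering number $N_n(\delta)$ is the least size of a set of real functions, called centers, such that every $f\in\mathcal F$ satisfies $P_n|f-u|\le\delta$ for some center $u$.

As in Yu (1994), classes are assumed to be *permissible*. This measurability condition is recalled in the Appendix; it holds for every countable class of Borel functions.

## 3. The main results

**3.1 Theorem (Rates of convergence).** *Let $\mathcal F$ be a permissible class with $|f|\le M$ for all $f\in\mathcal F$. Suppose that $\beta_k=O(k^{-s})$, where $0<s<1$. Let $h_n\to\infty$ and $b_n=n^{-s/(1+s)}h_n$. If*
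$$\log N_n(cb_n)=o_{\mathbf P}(h_n)\quad\text{for every }c>0,\tag{3.1}$$
*then $\Delta_n=o_{\mathbf P}(b_n)$.*

Yu's Theorem 3.1 has the same entropy hypothesis and the same conclusion. It assumes $\beta_k=O(k^{-r})$ with $0<s<r\le1$, and is therefore contained in the theorem above. Her remaining results (Corollary 3.2 and Theorems 3.3 and 3.4 there) follow as corollaries.

**3.2 Corollary (Polynomial covering numbers).** *Let $\mathcal F$ be uniformly bounded and permissible, and let $\beta_k=O(k^{-r})$ with $0<r\le1$. Suppose that, for some $w>0$, $N_n(\delta)=O_{\mathbf P}(\delta^{-w})$ as $\delta\to0$ and $n\to\infty$. Then $\Delta_n=o_{\mathbf P}(n^{-s/(1+s)})$ for every $0<s<r$.*

**3.3 Corollary (Uniform convergence).** *Let $\mathcal F$ be permissible with a $P$-integrable envelope $F$, and let $\beta_k=O(k^{-r})$ with $0<r\le1$. Suppose that, for some $0<\alpha<r/(1+r)$, $\log N_n(\delta)=o_{\mathbf P}(n^\alpha)$ for every $\delta>0$. Then $\Delta_n=o_{\mathbf P}(1)$.*

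## 4. Proofs

We first prove an inequality for fixed $n$. Lemma 4.1 covers the centered class. Lemma 4.2 compares the two halves of a fixed sample, and Lemma 4.3 uses one half to test a function chosen from the other.

Fix integers $1\le a\le n$ and numbers $\delta,t>0$, and put $\lambda=n/a$. After rescaling $\mathcal F$ and $\delta$ we may assume $M=1/10$. The class
$$\mathcal G=\{\pm(f-Pf):f\in\mathcal F\}$$
then consists of functions with mean zero that are bounded by $1/5$, and $\Delta_n=\sup_{g\in\mathcal G}P_ng$.

Cut $\{1,\dots,n\}$ into consecutive intervals $I_1,I_2,\dots$ of length $a$, the last possibly shorter. Call $(X_i)_{i\in I_j}$ the $j$th block, and set
$$Y_j(g)=\frac1a\sum_{i\in I_j}g(X_i).$$
Then $\sum_jY_j(g)=\lambda P_ng$. For $g\in\mathcal G$, Lemma 2.2(ii) gives
$$9\sum_j\mathbf EY_j(g)^2\le\tfrac{36}{25}\lambda\bar\beta_a\le2\lambda\bar\beta_a.\tag{4.1}$$

Let $\psi(y)=y+5y^2$. On $[-1/5,1/5]$ we have $|\psi(y)|\le2|y|$ and $|\psi'(y)|\le3$. On this interval, the inequality $e^v\le1+v+v^2$ for $|v|\le1$ therefore yields
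$$e^y+e^{-\psi(y)}\le2,\qquad e^{\psi(y)}\le1+y+9y^2.\tag{4.2}$$

Let $J$ be either the set of odd block labels or the set of even ones. For $S\subseteq J$, define
$$W_S(g)=\sum_{j\in S}Y_j(g)-\sum_{j\in J\setminus S}\psi(Y_j(g)),$$
$$U_S=\sup_{g\in\mathcal G}W_S(g),\qquad D_S=\sup_{g\in\mathcal G}\sum_{j\in S}Y_j(g).$$

**4.1 Lemma (Centering).** *For every sample, there is a set of at most $48N_n(\delta)$ functions bounded by $1/5$ that covers $\mathcal G$ to within $2\delta+\Delta_n/24$ in $L^1(P_n)$.*

*Proof.* Let $u$ be a center of a minimal $\delta$-cover of $\mathcal F$. If $P_n|f-u|\le\delta$, then $Pf$ lies in the interval with midpoint $P_nu$ and radius $\Delta_n+\delta$. Divide this interval into 24 equal parts. One of their midpoints $q$ satisfies
$$P_n|(f-Pf)-(u-q)|\le\delta+(\Delta_n+\delta)/24.$$
Take all the functions $\pm(u-q)$ and truncate them at $\pm1/5$. Truncation does not increase their distance from any member of $\mathcal G$. □

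**Remark.** Yu's proof takes $Pf=0$ from the outset. Since (3.1) concerns the uncentered class, this step needs an argument. A grid of mesh $\delta$ on $[-M,M]$ would add about $\log(M/\delta)$ to the entropy, which is too much when $h_n$ grows slowly. We use a grid of fixed size instead, and absorb the resulting multiple of $\Delta_n$ at the end.

**4.2 Lemma (Halving).** *Fix the sample, and choose $S$ uniformly among all subsets of $J$. With probability at least $1-e^{-t}$,*
$$U_S\le6\lambda\delta+\lambda\Delta_n/8+\log(48N_n(\delta))+t.$$

*Proof.* The labels belong to $S$ independently, each with probability $1/2$. For a center $u$ from Lemma 4.1, averaging over $S$ and using (4.2) gives
$$\mathbf E_S\,e^{W_S(u)}=\prod_{j\in J}\frac{e^{Y_j(u)}+e^{-\psi(Y_j(u))}}2\le1.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ every center satisfies $W_S(u)\le\log(48N_n(\delta))+t$. Since $|\psi'|\le3$, every $g\in\mathcal G$ and its nearest center $u$ satisfy
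$$W_S(g)-W_S(u)\le3\lambda P_n|g-u|\le6\lambda\delta+\lambda\Delta_n/8.\qquad\square$$

**4.3 Lemma (Testing).** *For each fixed $S\subseteq J$,*
$$\mathbf P\big(D_S>U_S+2\lambda\bar\beta_a+t\big)\le e^{-t}+\lambda\beta_a/2.$$

*Proof.* The event depends only on the blocks in $J$, and $|J|-1<\lambda/2$. By Lemma 2.2(i), it suffices to bound its probability by $e^{-t}$ when these blocks are independent, each with its original law.

Fix the values of the blocks in $S$. Given $\eta>0$, choose $g\in\mathcal G$ with $\sum_{j\in S}Y_j(g)>D_S-\eta$. Because $U_S\ge W_S(g)$,
$$D_S-U_S<\eta+\sum_{j\in J\setminus S}\psi(Y_j(g)).$$
The function $g$ is now fixed, and the remaining $Y_j(g)$ are independent with mean zero. By (4.2) and (4.1),
$$\mathbf E\exp\Big(\sum_{j\in J\setminus S}\psi(Y_j(g))\Big)\le\prod_{j\in J\setminus S}\big(1+9\mathbf EY_j(g)^2\big)\le e^{2\lambda\bar\beta_a}.$$
Markov's inequality bounds the conditional probability of the event by $e^{\eta-t}$. Let $\eta\downarrow0$ and integrate over the blocks in $S$. □

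**4.4 Proposition.** *Let $\mathcal F$ be permissible and bounded by $M>0$. Let $a,\lambda,\delta,t$ be as above, and let $N$ be a random variable with $N\ge N_n(\delta)$. With probability at least $1-8e^{-t}-2\lambda\beta_a$,*
$$\Delta_n\le48\delta+80M\Big(2\bar\beta_a+\frac{\log(48N)+2t}{\lambda}\Big).\tag{4.3}$$

*Proof.* Again take $M=1/10$. Independently of the sample, choose a uniform subset of the odd labels and a uniform subset of the even labels. Together with their complements in the two parity classes, they partition the labels into four sets $S_1,\dots,S_4$. Each of these is a uniform subset of its parity class.

Apply Lemma 4.2 given the sample and Lemma 4.3 given the partition, to each of the four sets. Outside an event of probability at most $4(2e^{-t}+\lambda\beta_a/2)$,
$$\lambda\Delta_n\le\sum_{k=1}^4D_{S_k}\le4\big(6\lambda\delta+\lambda\Delta_n/8+\log(48N)+2\lambda\bar\beta_a+2t\big).$$
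Subtract $\lambda\Delta_n/2$ from both sides and multiply by $2/\lambda$. □

**Proof of Theorem 3.1.** Let $\beta_k\le Ck^{-s}$ for $k\ge1$. Fix $\varepsilon>0$ and $L\ge1$. For large $n$, apply Proposition 4.4 with
$$a=\lceil Ln^{1/(1+s)}\rceil,\qquad\delta=\varepsilon b_n/96,\qquad t=\sqrt{h_n}.$$
Since $s<1$, we have $\bar\beta_a=O(a^{-s})$. Thus both $\bar\beta_a$ and $1/\lambda$ are $O(b_n/h_n)$. By (3.1), the right side of (4.3) is $\varepsilon b_n/2+o_{\mathbf P}(b_n)$. Moreover, $\lambda\beta_a\le Cna^{-1-s}\le CL^{-1-s}$. Hence
$$\limsup_{n\to\infty}\mathbf P(\Delta_n>\varepsilon b_n)\le2CL^{-1-s}.$$
Let $L\to\infty$. □

**Proof of Corollary 3.2.** Choose $s'\in(s,r)$ and apply Theorem 3.1 with exponent $s'$ and $h_n=(\log n)^2$. The entropy in (3.1) is $O_{\mathbf P}(\log n)$, and $n^{-s'/(1+s')}h_n=o(n^{-s/(1+s)})$. □

**Proof of Corollary 3.3.** For a bounded class, apply Theorem 3.1 with $s=\alpha/(1-\alpha)<r$ and $h_n=n^\alpha$, so that $b_n=1$.

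In general, multiply the functions and the centers by $1_{\{F\le M\}}$. This gives a bounded class whose covering numbers are no larger, so its deviation $\Delta_n^M$ tends to zero in probability. We have
$$\Delta_n\le\Delta_n^M+(P_n+P)\big(F1_{\{F>M\}}\big).$$
The last term has expectation $2P(F1_{\{F>M\}})$ for every $n$. Apply Markov's inequality, and let $n\to\infty$ and then $M\to\infty$. □

## Appendix: Measurability

A class is *permissible* if it can be written as $\{f_\tau:\tau\in T\}$, where $T$ is an analytic subset of a compact metric space and $(x,\tau)\mapsto f_\tau(x)$ is jointly Borel. An integrable envelope may be taken Borel by enlarging it on a null set, and the truncation in Corollary 3.3 then preserves permissibility.

We use one standard fact: if $H$ is a Borel function on $\mathbb R^k\times T$, then $x\mapsto\sup_\tau H(x,\tau)$ is universally measurable [Pollard (1984), Appendix C]. The map $\tau\mapsto Pf_\tau$ is Borel by Fubini's theorem. Hence $\Delta_n$, $D_S$ and $U_S$ are universally measurable functions of the blocks on which they depend, and probabilities are taken in the completed measures.

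The bound of Lemma 2.2(i) extends to universally measurable sets, since such a set differs from a Borel set by a set that is null for both laws. In Lemma 4.3, the function $g$ serves only to bound the measure of one section of a measurable event. Fubini's theorem for the completed product then applies, and $g$ need not be chosen measurably. The random partition takes finitely many values and raises no further issue.

Finally, as in Yu (1994), a stochastic order condition on $N_n(\delta)$ means that some measurable majorant satisfies it. That majorant is the variable $N$ in Proposition 4.4.
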